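\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf The Koml\'os--Major--Tusn\'ady rate\\[2pt]
for random functions of bounded variation,\\[2pt]
with applications to distributional effects\\[5pt]
under selection on observables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
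\end{center}

\bigskip
\centerline{\bf Abstract}

To first order, the weighted empirical process of potential outcomes is a normalized sum of i.i.d.\ random functions of bounded variation, and its limit is not a Brownian bridge. It is proved that every normalized sum of i.i.d.\ functions with uniformly bounded total variation can be coupled with its Gaussian limit with uniform error $O(n^{-1/2}\log n)$. This is the Koml\'os--Major--Tusn\'ady rate, and nothing else is assumed about the law of the summands. For random signed measures on $\R^k$ with uniformly bounded total variation the error is $O(n^{-1/2}(\log n)^k)$, which covers the empirical distribution function of an arbitrary law on $\R^k$. The couplings are constructed for each sample size and each probability level.

Under unconfoundedness and strict overlap, with arbitrary covariates, the rate $n^{-1/2}\log n$ follows for the efficient linear process of the two potential outcome distributions. It also follows for the H\'ajek estimators when the propensity score is known, or is fitted by a correctly specified logit model with a fixed number of bounded regressors. For continuous outcomes, no monotone estimator approaches these limits at a faster rate.

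\bigskip
\noindent{\bf Keywords}. Potential outcomes, propensity score, empirical processes, strong approximation, bounded variation, hypercontractivity, stochastic dominance.

\section{Introduction}
\label{sec:intro}

Inference on the whole distribution of a potential outcome usually rests on an empirical distribution function (d.f.) weighted by inverse propensity scores. Building on \cite{HIR}, Donald and Hsu \cite{DH} and Conti and De Giovanni \cite{CDG} obtained Gaussian limits for the corresponding process, and used them to test stochastic dominance. The point of view of \cite{CDG} is that this process should do for observational data what the empirical process does in classical nonparametric statistics.

For the classical process much more than weak convergence is known. Koml\'os, Major and Tusn\'ady \cite{KMT} (KMT) placed it within uniform distance $O(n^{-1/2}\log n)$ of a Brownian bridge, and this order is optimal. Their construction relies on the fact that every observation contributes one unit jump, so that dyadic counts are conditionally binomial. Under confounding, an observation contributes a jump of random height together with a multiple of a whole conditional d.f. The binomial structure is lost, and the covariance of the limit has no fixed form.

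Logarithmic bounds are known for weighted indicators when the weights are independent of the outcomes; cfr.\ \cite{Horvath}. Without such structure, one can regard the process as an empirical process in covariates, treatment and outcome jointly. The multivariate constructions of \cite{Massart}, \cite{Rio} and \cite{CY} then require regularity of the joint law, and their rates deteriorate with the dimension. For example, the rate in \cite{CY} for residual-based processes with $l$ covariates is $n^{-1/(l+2)}$ up to logarithms, under Lipschitz conditions. The distribution-free bounds of \cite{BM} are also polynomially slower than $n^{-1/2}$.

The present paper shows that the KMT rate needs neither the binomial structure nor any regularity. It holds for all i.i.d.\ random functions on the line with uniformly bounded total variation, and the constant is proportional to that bound (Theorem \ref{th:bv}). In particular, the covariates have no effect on the order of the Gaussian approximation of the linear process in \cite{CDG}.

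The same proof gives the rate $n^{-1/2}(\log n)^k$ on $\R^k$. For the uniform law on the square this is Tusn\'ady's rate (\cite{Tusnady}, \cite{CL}). For $k\ge3$, the published rates known to us are polynomially slower than $n^{-1/2}$. Examples, up to logarithms, are $n^{-1/(2k)}$ for regular laws (\cite{Massart}, \cite{Rio}) and $n^{-1/(4k-2)}$ for arbitrary laws (\cite{Borisov}); cfr.\ the recent account in \cite{CMU}.

Section \ref{sec:problem} fixes the setting. Section \ref{sec:strong} states the general coupling theorems and describes the method. Section \ref{sec:est} applies them to the estimation of the potential outcome d.f.s and gives a matching lower bound. Section \ref{sec:bands} deals with confidence bands and stochastic dominance. All proofs are in the Appendix.

\section{The problem}
\label{sec:problem}

Let $T\in\{0,1\}$ be a treatment indicator, $Y_{(1)},Y_{(0)}$ real potential outcomes, and $Y=Y_{(T)}$. The covariate $X$ takes values in an arbitrary measurable space. The data are $n$ independent copies of $(X,T,Y)$. Write $p_j(x)=\Pr(T=j\mid X=x)$, and let $F_j(y)$ and $F_j(y\mid x)$ be the marginal and conditional d.f.s of $Y_{(j)}$. Whenever potential outcomes are discussed, two conditions are in force.
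\begin{itemize}
\item[(i)] Unconfoundedness: $(Y_{(1)},Y_{(0)})$ and $T$ are independent given $X$.
\item[(ii)] Strict overlap: $p_1(x),p_0(x)\ge\delta>0$ for every $x$.
\end{itemize}

Given estimates $\widehat p_j$, the H\'ajek estimators and their empirical process are
\begin{equation}
\widehat F_{j,n}(y)=\frac{\sum_i I_{(T_i=j)}I_{(Y_i\le y)}/\widehat p_j(X_i)}{\sum_i I_{(T_i=j)}/\widehat p_j(X_i)},
\qquad W_{j,n}=\sqrt n\,(\widehat F_{j,n}-F_j),\qquad j=1,0.
\label{eq:hajek}
\end{equation}
For a sieve estimator of a smooth propensity score, the leading term of $W_n=(W_{1,n},W_{0,n})$ in \cite{CDG} is the efficient linear process $\widetilde W_n=n^{-1/2}\sum_i(Z_{1,i},Z_{0,i})$, where
\begin{equation}
Z_{j,i}(y)=\frac{I_{(T_i=j)}}{p_j(X_i)}\bigl\{I_{(Y_i\le y)}-F_j(y\mid X_i)\bigr\}+F_j(y\mid X_i)-F_j(y).
\label{eq:eif}
\end{equation}
Let $W=(W_1,W_0)$ be the centered Gaussian process with the same covariance, and put $\|(f_1,f_0)\|=\sup|f_1|+\sup|f_0|$. The problem is to find how close, in this norm, these processes can be brought to their Gaussian limits on a common probability space. That space is enlarged by auxiliary randomness whenever necessary.

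\section{Strong approximation}
\label{sec:strong}

\subsection{Random functions of bounded variation}

The only property of (\ref{eq:eif}) that will be used is that it is the d.f.\ of a signed measure with bounded total variation. For $y\in\R^k$, denote by $(-\infty,y]$ the lower orthant with corner $y$.

\begin{theorem}
\label{th:bv}
Let $\mu_1,\dots,\mu_n$, $n\ge2$, be i.i.d.\ random signed Borel measures on $\R^k$ with $|\mu_i|(\R^k)\le K$, and let $Z_i(y)=\mu_i((-\infty,y])$. For every $t\ge0$ there is a centered Gaussian process $G$, with the covariance of $Z_1$, such that
\[
\Pr\left(\sup_{y\in\R^k}\Bigl|\frac1{\sqrt n}\sum_{i=1}^n\{Z_i(y)-EZ_i(y)\}-G(y)\Bigr|
>C_kK\,\frac{(\log n)^{k-1}(\log n+t)}{\sqrt n}\right)\le e^{-t}.
\]
The constant $C_k$ depends only on $k$.
\end{theorem}
\noindent{\bf Proof.} In the Appendix.

\medskip
Here the coupling may depend on $t$, whereas in \cite{KMT} one coupling serves all $t$. The choice $t=2\log n$ and the Borel--Cantelli lemma give versions $G_n$ of $G$ with almost sure error $O(n^{-1/2}(\log n)^k)$.

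For $k=1$ the theorem covers indicators with bounded weights that depend arbitrarily on the outcome, clusters of bounded size, and counting processes with a bounded number of events. Point masses on $\R^k$ give the multivariate empirical d.f.\ of an arbitrary law.

\subsection{A general criterion}

Let $\cY$ be a finite index set. Say that $\cZ\subset\R^{\cY}$ is \emph{$K$-approximable up to rank $D$} if the following holds. For every finite $\cZ'\subset\cZ$, every probability $\omega$ on $\cZ'$ and every integer $1\le d\le D$, there is a matrix $\mathcal E$ such that $(z(y)-\mathcal E(z,y))_{z\in\cZ',y\in\cY}$ has rank less than $d$, and
\begin{equation}
\max_{z,y}|\mathcal E(z,y)|\le K,\qquad \max_y\sum_z\omega(z)\mathcal E(z,y)^2\le\frac{K^2}{d}.
\label{eq:approx}
\end{equation}
The case $d=1$ says that $|z(y)|\le K$. For functions of bounded variation, (\ref{eq:approx}) expresses approximation by step functions on a suitable grid.

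\begin{theorem}
\label{th:general}
Let $Z_1,\dots,Z_n$, $n\ge2$, be i.i.d.\ with values in a set that is $K$-approximable up to rank $2n$. For every $t\ge0$ there is a vector $G\sim N(0,\Cov Z_1)$ such that, with an absolute constant $C$,
\[
\max_{y\in\cY}\Pr\left(\Bigl|\sum_{i=1}^n\{Z_i(y)-EZ_i(y)\}-\sqrt n\,G(y)\Bigr|>CK(\log n+t)\right)\le e^{-t}.
\]
\end{theorem}
\noindent{\bf Proof.} In the Appendix.

\subsection{The method}

The sum is first replaced by a compound Poisson sum and divided into $O(\log n)$ groups. Each group gives up half of its covariance to a Gaussian vector while keeping its third moments. Because these moments are kept, a group costs only $O(1)$ at each $y$. Each conversion needs some Gaussian noise, which is taken from the output of the previous one. Only a fraction of that output is passed on, so hypercontractivity bounds the exponential moment of the total error as if the errors were independent. Once a fixed share of the covariance is Gaussian, all remaining jumps are removed together at cost $O(\log n)$.

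Since the covariance may be arbitrarily degenerate, Haar projections cannot be used. They are replaced by contractions adapted to the law of the summands.

Several ingredients have earlier sources. Bounding a transport cost by integrating a velocity along an interpolation is the approach of \cite{Bonis}; other couplings that avoid binomial quantile estimates are in \cite{Chatterjee} and \cite{EMZ}. The control of partial sums of eigenvalues through a determinant, in Lemma \ref{lem:contraction}, follows an idea of Kalton \cite{Kalton}. The choice of groups in Lemma \ref{lem:groups} is modeled on the equivalence theorem of optimal design \cite{KW}. The decomposition of orthants is the usual one of discrepancy theory; cfr.\ \cite{Matousek}.

\section{Estimation of $F_1$, $F_0$}
\label{sec:est}

\subsection{The linear process}

\begin{proposition}
\label{pr:linear}
Assume (i) and (ii). For all $n\ge2$ and $t\ge0$ there is a version of $W$ such that, with an absolute constant $C$,
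\[
\Pr\left(\|\widetilde W_n-W\|>\frac{C(\log n+t)}{\delta\sqrt n}\right)\le e^{-t}.
\]
\end{proposition}
\noindent{\bf Proof.} In the Appendix.

\medskip
No smoothness or continuity is needed, and the dimension of $X$ does not appear. For any estimator with leading term $\widetilde W_n$, the distance from $W$ is therefore at most its linearization remainder plus $O_p(n^{-1/2}\log n)$. For a sieve of growing dimension the remainder may be the larger term, and it is not studied here.

\subsection{Known and logit propensity scores}

Suppose now that
\begin{equation}
\log\{p_1(x)/p_0(x)\}=o(x)+H(x)^T\beta_0,
\label{eq:logit}
\end{equation}
where $o$ is a known bounded function, $H$ is a bounded vector of fixed dimension, and the matrix $\mathcal I=E[p_1(X)p_0(X)H(X)H(X)^T]$ is nonsingular. Let $\widehat p_j$ in (\ref{eq:hajek}) be the maximum likelihood fit. When the fit or the weights are undefined, take $\widehat F_{j,n}$ to be any fixed d.f. A known propensity score is the case in which $H$ is absent.

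Let $W^H$ be the centered Gaussian process with the covariance of
\begin{equation}
Z^H_{j,i}(y)=\frac{I_{(T_i=j)}}{p_j(X_i)}\{I_{(Y_i\le y)}-F_j(y)\}+D_j(y)^T\mathcal I^{-1}H(X_i)\{T_i-p_1(X_i)\},
\label{eq:iflogit}
\end{equation}
where $D_j(y)=(1-2j)E[p_{1-j}(X)H(X)\{F_j(y\mid X)-F_j(y)\}]$. If $X$ has finite support and the model is saturated, (\ref{eq:iflogit}) reduces to (\ref{eq:eif}), so that $W^H=W$. The simulation designs of \cite{CDG} have a binary covariate and admit such a model.

\begin{proposition}
\label{pr:logit}
Assume (i), (ii) and the model (\ref{eq:logit}). There is a constant $C$, not depending on $n\ge2$ or $t\ge0$, such that for every $n$ and $t$ some version of $W^H$ satisfies
\[
\Pr\left(\|W_n-W^H\|>\frac{C(\log n+t)}{\sqrt n}\right)\le e^{-t}.
\]
\end{proposition}
\noindent{\bf Proof.} In the Appendix.

\subsection{Optimality}

The order in Proposition \ref{pr:logit} is exact for every law with a continuous outcome. No other proper d.f.\ can improve on it.

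\begin{proposition}
\label{pr:lower}
Assume (i) and (ii), and let $F_j$ be continuous. Let $F^*_n$ be any random nondecreasing functions. Let $G_n$ be versions of $W_j$, or of $W^H_j$ under (\ref{eq:logit}), coupled with $F_n^*$ in any way. Then
\[
\Pr\left(\sup_y\bigl|\sqrt n\{F^*_n(y)-F_j(y)\}-G_n(y)\bigr|\ge\frac{\log n}{5\sqrt n}\right)\longrightarrow1 .
\]
\end{proposition}
\noindent{\bf Proof.} In the Appendix.

\section{Confidence bands and stochastic dominance}
\label{sec:bands}

The confidence bands of \cite{CDG} are based on $\mathcal T(W_n)=\sup_y|W_{j,n}(y)|$. Their dominance test is based on $\mathcal T(W_n)=\sup_y\{W_{1,n}(y)-W_{0,n}(y)\}$.

\begin{proposition}
\label{pr:bands}
Under the assumptions of Proposition \ref{pr:logit}, for either choice of $\mathcal T$ and every fixed $c>0$,
\[
\Pr(\mathcal T(W_n)\le c)-\Pr(\mathcal T(W^H)\le c)=O(n^{-1/2}\log n).
\]
\end{proposition}
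\noindent{\bf Proof.} In the Appendix.

\medskip
Thus, with a positive critical value taken from the limit law, the coverage error of the band is $O(n^{-1/2}\log n)$. So is the level error of the dominance test at $F_1=F_0$. Estimating the critical value, by subsampling or otherwise, adds a separate error.

\newpage
\section*{Appendix -- Technical Lemmas and proofs}

\subsection*{Conventions and standard tools}

Notation in Lemmas \ref{lem:contraction}--\ref{lem:poisson} is independent of Section \ref{sec:problem}. The symbol $\lesssim$ hides an absolute constant, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the order of symmetric matrices. The norm $\|\cdot\|_q$ is that of $L^q$, always with $q\ge2$. The following facts will be used.

\begin{itemize}
\item[T1.] If $g$ is a standard Gaussian vector and $f$ is locally Lipschitz, then $\|f(g)-Ef(g)\|_q\lesssim\sqrt q\,\||\nabla f(g)|\|_q$ (\cite{Pisier}).

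\item[T2.] Let $N$ be a Poisson measure with finite intensity $m$, and put $S=\int h\,d(N-m)$, $v=\int h^2dm$. If $|h|\le1$, then $Ee^{\theta S}\le\exp\{v(e^{|\theta|}-1-|\theta|)\}$. Consequently
\[
\|S\|_q\lesssim\sqrt{qv}+q,\qquad \|S\|_q\lesssim(q+v\sqrt q)/\log q,
\]
the second bound coming from $|\theta|=\frac12\log q$. For any $h$, Rosenthal's inequality gives $\|S\|_q\lesssim q\{v^{1/2}+(\int|h|^qdm)^{1/q}\}$ (\cite{JSZ}).

\item[T3.] Let $O=\Gamma+\Gamma'$ with $\Gamma,\Gamma'$ independent centered Gaussian vectors and $\Cov\Gamma\preceq\frac13\Cov O$. Then $\|E[f(\Gamma)\mid O]\|_4\le\|f(\Gamma)\|_2$ (\cite{Nelson}).

\item[T4.] If symmetric matrices satisfy $\|K_lK_m\|_{\op}\lesssim2^{-|m-l|/4}$, then $\|\sum_mK_m\|_{\op}\lesssim1$ (the Cotlar--Stein lemma, \cite{Stein}).

\item[T5.] Let $(X_s,U_s)$, $s_0\le s\le s_1$, be pairs of random vectors in $\R^{\cY}$, with laws measurable in $s$ and $\sup_sE|U_s|^2<\infty$. Suppose that, for every $u$, the characteristic function of $X_s$ at $u$ is $C^1$ in $s$ and
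\[
\frac d{ds}Ee^{\ii\ip u{X_s}}=E\bigl[\ii\ip u{U_s}e^{\ii\ip u{X_s}}\bigr].
\]
We call $U_s$ a \emph{velocity}. Then one coupling of $X_{s_0}$ and $X_{s_1}$ satisfies $\|X_{s_1}(y)-X_{s_0}(y)\|_q\le\int_{s_0}^{s_1}\|U_s(y)\|_q\,ds$ for all $y$ and $q$.
\end{itemize}
To see T5, note that by Fourier inversion the laws of $X_s$ solve the continuity equation with field $E[U_s\mid X_s=\cdot\,]$. Theorem 8.2.1 of \cite{AGS} provides a random integral curve of this field with the given marginals. The inequalities of Minkowski and Jensen then give the bound.

In Lemmas \ref{lem:contraction}--\ref{lem:poisson}, $J\ge1$ is an integer and $\cZ$ is a finite set that is $1$-approximable up to rank $2^J$. The measure $\nu$ charges every point of $\cZ$ and has mass at most $2^J$. For a measure $\rho$ on $\cZ$, define
\[
V_\rho g=\sum_z\sqrt{\rho(z)}\,g_z\,z\quad(g\in\R^{\cZ}),\qquad B(\rho)=V_\rho V_\rho^T=\int zz^Td\rho,\qquad B=B(\nu).
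\]
Let $e_z$ be the coordinate vectors of $\R^{\cZ}$. A symmetric matrix $P$ on $\R^{\cZ}$ has \emph{coefficients} and \emph{residuals} relative to $\rho$, defined for $\rho(z)>0$ by
\[
a(z)=Pe_z/\sqrt{\rho(z)},\qquad r(z,\cdot)=z-V_\rho a(z).
\]
Note that $\int aa^Td\rho\preceq P^2$. We often use the implication
\begin{equation}
\int aa^Td\pi\preceq CI\quad\Longrightarrow\quad\Bigl|\int c\,a\,d\pi\Bigr|^2\le C\int c^2d\pi\quad\text{for every scalar function }c.
\label{eq:bessel}
\end{equation}

\subsection*{Adapted contractions}

\begin{lemma}
\label{lem:contraction}
There is an absolute constant $C_0$ with the following property. Put $\cP(d)=\{P:0\preceq P\preceq I,\ \tr P\le C_0d\}$. For every measure $\rho$, every measure $\omega$ of mass at most one, and every integer $1\le d\le2^J$, some $P\in\cP(d)$ has residuals relative to $\rho$ satisfying
\[
\max_{z,y}|r(z,y)|\le C_0,\qquad \max_y\sum_{z:\rho(z)>0}\omega(z)r(z,y)^2\le C_0/d .
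\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:contraction}]
Restrict to the support of $\rho$. At the cost of a factor two, take $\omega$ to be a strictly positive probability. Write $Z=(z(y))_{z,y}$ and identify weights with diagonal matrices, so that $r=Z-\rho^{-1/2}P\rho^{1/2}Z$. Let
\[
\mathcal K=\Bigl\{r:\ \max|r|\le1,\ \max_y\sum_z\omega(z)r(z,y)^2\le1/d\Bigr\}.
\]
We claim that, for every matrix $\Theta$ in the polar set of $\mathcal K$, the eigenvalues of $Z\Theta^T$, counted with algebraic multiplicity, satisfy
\begin{equation}
\#\{\lambda:|\lambda|>1/d\}\lesssim d,\qquad\Bigl|\sum_{|\lambda|\le1/d}\lambda\Bigr|\lesssim1 .
\label{eq:eig}
\end{equation}
This suffices. Let $P$ be the orthogonal projection onto the real invariant subspace of $\rho^{1/2}Z\Theta^T\rho^{-1/2}$ belonging to the eigenvalues with $|\lambda|>1/d$. Then $\tr P\lesssim d$, and $\ip\Theta r$ is the sum in (\ref{eq:eig}). Hence, for large absolute $C_0$ and $C$, no $\Theta$ strictly separates $C\mathcal K$ from the compact convex set of residuals of $\cP(d)$. The two sets therefore meet.

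\smallskip\noindent{\bf 1.} \emph{Change of weights.} Since $\mathcal K$ is an intersection of two symmetric convex bodies, we can write $\Theta=\Theta'+\Theta''$ with
\[
\sum_y|\omega^{-1/2}\Theta'_{\cdot y}|\le\sqrt d,\qquad\sum_{z,y}|\Theta''_{zy}|\le1 .
\]
Define positive weights
\[
\alpha_z=\omega(z)+\sum_y|\Theta''_{zy}|,\qquad
\beta_y=d^{-1/2}|\omega^{-1/2}\Theta'_{\cdot y}|+\sum_z|\Theta''_{zy}|+1/\#\cY .
\]
Their masses are at most $2$ and $3$. Put $\hat Z=\alpha^{1/2}Z\beta^{1/2}$ and $\hat\Theta=\alpha^{-1/2}\Theta\beta^{-1/2}$, and likewise for $\Theta',\Theta''$. The matrix $M=\hat Z\hat\Theta^T$ is similar to $Z\Theta^T$. By construction $\|\hat\Theta'\|_{\HS}^2\le d$, and by Cauchy--Schwarz $\|\hat\Theta''\|_{\op}\le1$. Thus the singular values satisfy $s_k(\hat\Theta)\le1+\sqrt{d/k}$.

For $k\le d$, apply (\ref{eq:approx}) with rank parameter $k$ and weights proportional to $\alpha$. The rescaled error $\hat{\mathcal E}_k=\alpha^{1/2}\mathcal E_k\beta^{1/2}$ has $\|\hat{\mathcal E}_k\|_{\HS}^2\le6/k$, so $s_{2k-1}(\hat Z)\le\sqrt6/k$. From $s_{3k-2}(M)\le s_{2k-1}(\hat Z)s_k(\hat\Theta)$ we get
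\begin{equation}
d\,s_k(M)\lesssim(d/k)^{3/2},\qquad k\le2d.
\label{eq:sv}
\end{equation}

Let $L$ consist of the $d$ leading terms of the singular value decomposition of $\hat\Theta'$. Then $\|L\|_{\HS}^2\le d$ and $\|\hat\Theta-L\|_{\op}\le2$. The matrix $H=\hat{\mathcal E}_d(\hat\Theta-L)^T$ satisfies
\begin{equation}
\operatorname{rank}(M-H)\le2d,\qquad\|H\|_{\HS}^2\le24/d,\qquad
|\tr H|\le|\ip{\mathcal E_d}\Theta|+|\ip{\hat{\mathcal E}_d}L|\lesssim1,
\label{eq:H}
\end{equation}
where we used $\mathcal E_d\in\sqrt2\,\mathcal K$.

\smallskip\noindent{\bf 2.} \emph{A determinant bound.} For complex $|\zeta|\le4$, let $A=I-\zeta dM$ and $f(\zeta)=\det A$. Let $\Pi$ be the orthogonal projection onto $\ker(M-H)$. By Fischer's inequality, $|f(\zeta)|^2$ is at most the product of the determinants of the compressions of $A^*A$ to this kernel and to its orthogonal complement.

The complement has dimension at most $2d$. By (\ref{eq:sv}), its factor is at most $\prod_{k\le2d}(1+4ds_k(M))^2\le e^{Cd}$. On the kernel $A$ agrees with $I-\zeta dH$. Since $\det Q\le e^{\tr(Q-I)}$ for $Q\succeq0$, that factor is at most
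\[
\exp\{8d|\tr(\Pi H)|+16d^2\|H\|_{\HS}^2\}\le e^{Cd}.
\]
Here $|\tr(\Pi H)|\le|\tr H|+\sqrt{2d}\,\|H\|_{\HS}\lesssim1$ by (\ref{eq:H}). Hence $|f|\le e^{Cd}$ on $|\zeta|\le4$, and $f(0)=1$.

\smallskip\noindent{\bf 3.} \emph{Zeros.} Jensen's formula gives the first part of (\ref{eq:eig}). Let $f_1(\zeta)=\prod_{|\lambda|\le1/d}(1-\zeta d\lambda)$. Every omitted factor has modulus at least $3$ on $|\zeta|=4$, so $|f_1|\le e^{Cd}$ on the disc. On $|\zeta|<1$, the function $\log f_1$ is analytic, vanishes at zero, and has real part at most $Cd$. Carath\'eodory's inequality gives $|(\log f_1)'(0)|\le2Cd$. This is the second part of (\ref{eq:eig}).
\end{proof}

The trace bound in Lemma \ref{lem:contraction} makes coefficients small only on average. The next lemma divides $\nu$ into groups within which they are uniformly small.

\begin{lemma}
\label{lem:groups}
There are measures $\pi_j,\rho_j$, $0\le j<J$, such that
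\[
\sum_j\pi_j=\nu,\qquad\sum_j\rho_j\le\nu,\qquad\rho_j\le4\pi_{j-1}\quad(j\ge1).
\]
For integers $k\ge0$ there are also vectors $a_{jk}(z)$, defined on the support of $\pi_j$ and equal to zero if $j=0$ or $k>j$, such that $z_{jk}=V_{\rho_j}a_{jk}(z)$ satisfies, for every $y$,
\begin{gather}
|a_{jk}(z)|^2\lesssim2^{-3k/4},\qquad\int a_{jk}a_{jk}^Td\pi_j\preceq5I,\label{eq:g1}\\
|z(y)-z_{jk}(y)|\lesssim1,\qquad\int\{z(y)-z_{jk}(y)\}^2d\pi_j\lesssim2^k.\label{eq:g2}
\end{gather}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:groups}]
Given probabilities $\xi_1,\dots,\xi_J$ on $\cZ$, define pointwise, for $0\le j\le J$,
\[
\gamma_j=2^{j-J}\nu+\sum_{i=\max(j,1)}^J4^{j-i}2^i\xi_i,\qquad
\rho_j=\min\Bigl\{\gamma_j,\Bigl(\nu-\sum_{i<j}\gamma_i\Bigr)_+\Bigr\}.
\]
Then $\gamma_j$ is strictly positive with mass at most $3\cdot2^j$. Moreover $\gamma_{j+1}\le4\gamma_j$ and $\sum_{j\le J}\rho_j=\nu$.

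Consider the compact convex set of families $(\xi_j,P_{jk})$, $1\le j\le J$, $0\le k\le j$, with $P_{jk}\in\cP(2^{j-k})$. Map such a family to the set of all $(\xi'_j,P'_{jk})$ with the following two properties. First, $\xi'_j$ is supported on the maximizers of
\[
\beta_j(z)=\gamma_j(z)^{-1}\sum_k2^{3k/4}P_{jk}(z,z).
\]
Second, the matrix $(I-P'_{jk})\rho_j^{1/2}Z$ has entries in row $z$ bounded by $C_0\sqrt{\rho_j(z)}$, and columns of squared norm at most $3C_02^k$.

This correspondence has convex values and closed graph. Its values are nonempty by Lemma \ref{lem:contraction} with $\omega=\rho_j/(3\cdot2^j)$. Kakutani's theorem gives a fixed point. There, since $\gamma_j\ge2^j\xi_j$,
\begin{equation}
\max_z\beta_j(z)=\int\beta_j\,d\xi_j\le2^{-j}\sum_k2^{3k/4}\tr P_{jk}\lesssim1 .
\label{eq:equalize}
\end{equation}

Let $j(z)\le J$ be the first $j$ with $\sum_{i\le j}\gamma_i(z)>\nu(z)$. Then $\rho_j(z)=\gamma_j(z)$ for $j<j(z)$, and $\rho_j(z)=0$ for $j>j(z)$. Obtain $(\pi_j)$ from $(\rho_j)$ by moving the mass $\rho_{j(z)}(z)$ to the index $j(z)-1$ whenever $j(z)\ge1$. It follows that $\pi_J=0$, $\pi_j\le5\rho_j$ and $\rho_j\le4\pi_{j-1}$. Also $\rho_j=\gamma_j$ on the support of $\pi_j$ if $j\ge1$.

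For $j\ge1$ and $k\le j$, let $a_{jk}$ be the coefficients of $P_{jk}$ relative to $\rho_j$. On the support of $\pi_j$ we have $|a_{jk}(z)|^2\le P_{jk}(z,z)/\gamma_j(z)$. Thus (\ref{eq:g1}) follows from (\ref{eq:equalize}) and $\pi_j\le5\rho_j$, and (\ref{eq:g2}) from the second property above. When $j=0$ or $k>j$, (\ref{eq:g2}) holds because $\pi_j$ has mass at most $15\cdot2^j$.
\end{proof}

A second construction, for the whole of $\nu$, will control the third moments.

\begin{lemma}
\label{lem:global}
There are matrices $P_m\in\cP(2^m)$, $0\le m\le J$, with the properties below. Put $P_{-1}=0$, and let $a_m,r_m$ be the coefficients and residuals relative to $\nu$. Let $m(z)$ be the largest $m\in\{-1,\dots,J\}$ such that $|a_l(z)|\le1$ for all $l\le m$, and put $z^\circ=V_\nu a_{m(z)}(z)$.
\begin{itemize}
\item[(a)] For every $y$, $|z(y)-z^\circ(y)|\lesssim1$ and $\int\{z(y)-z^\circ(y)\}^2d\nu\lesssim J$.
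\item[(b)] Fix $y$ and $\tau\in[0,1]$, and put $A_m=\tau P_m+(1-\tau)P_{m-1}$. If the $D_m$ are diagonal with $|D_m(z,z)|\le|r_{m-1}(z,y)-r_m(z,y)|$, then
\[
\Bigl\|\sum_{m=0}^JA_mD_mA_m\Bigr\|_{\op}\lesssim1,\qquad\Bigl\|\sum_{m=0}^JA_mD_mA_m\Bigr\|_{\HS}^2\lesssim J.
\]
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:global}]
For any $(P_m)\in\prod_m\cP(2^m)$, set $b_{-1}=b_{J+1}=0$ and
\[
b_m(z)=|a_m(z)|^2+\sum_{l=0}^m2^{(m-l)/2}|P_la_m(z)|^2 .
\]
Since $\int|P_la_m|^2d\nu=\|P_lP_m\|_{\HS}^2\le\tr P_l$, we have $\int b_m\,d\nu\lesssim2^m$. For a small absolute $c>0$, the measures
\[
\omega_m=c\{2^{-m}(b_{m-1}+b_m+b_{m+1})+2^{-J}\}\nu
\]
therefore have mass at most one. They depend continuously on $(P_m)$. Map $(P_m)$ to the set of families whose $m$th member satisfies Lemma \ref{lem:contraction} for $(\nu,\omega_m,2^m)$. Kakutani's theorem again applies. At a fixed point $|r_m|\lesssim1$ and, for every $y$,
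\begin{equation}
\int r_m(z,y)^2b_{m'}(z)\,d\nu\lesssim1\quad(|m-m'|\le1),\qquad\int r_J(z,y)^2d\nu\lesssim1 .
\label{eq:self}
\end{equation}
The first bound also holds for $m=-1$, because $r_{-1}(z,\cdot)=z$. If $m(z)=m<J$, then $b_{m+1}(z)>1$. Summing (\ref{eq:self}) over $m$ proves (a).

For (b), the definition of $b_m$ and (\ref{eq:self}) give
\[
\|A_mD_m\|_{\HS}^2\lesssim1,\qquad\|A_lA_mD_m\|_{\HS}^2\lesssim2^{-(m-l)/2}\quad(l<m).
\]
Put $K_m=A_mD_mA_m$. For $l\le m$, the trace norm of $K_lK_m=(A_lD_l)(A_lA_mD_m)A_m$ is then $\lesssim2^{-(m-l)/4}$. The operator bound follows from T4. The Hilbert--Schmidt bound follows by summing $\tr(K_lK_m)$.
\end{proof}

\subsection*{Velocities}

Fix an absolute constant $\kappa\in(0,1/98]$ such that $|7a_{jk}(z)|^2\le1/(2\kappa)$ for all vectors in Lemma \ref{lem:groups}. A \emph{symbol} is a function
\[
\psi(\zeta)=Q_0(\zeta)+Q_1(\zeta)e^{s\zeta-\kappa\zeta^2/2},\qquad\text{with }\psi(\zeta)=O(\zeta^3)\text{ at }0 .
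\]
Here $0\le s\le2$, and $Q_0,Q_1$ are real polynomials of degrees at most $2$ and $3$, with coefficients bounded by an absolute constant. The Gaussian factor will keep the derivatives of the integration-by-parts weights bounded.

\begin{lemma}
\label{lem:weights}
For each symbol $\psi$ there is a smooth function $\Phi(x,\ell)$ on $\R\times[0,1/(2\kappa)]$ such that, for standard Gaussian $g$, real $\theta$ and $|a|^2\le1/(2\kappa)$,
\begin{equation}
E\bigl[\Phi(\ip ag,|a|^2)e^{\ii\ip\theta g}\bigr]=\psi'(\ii\ip\theta a)\,Ee^{\ii\ip\theta g}.
\label{eq:ibp}
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $|\partial_x\Phi|+|\partial_x^2\Phi|\lesssim1$, and $\Phi(\ip ag,|a|^2)$ and its gradient in $g$ have mean zero;
\item[(b)] if $\psi=O(\zeta^4)$, then $|\Phi|+|\partial_x\Phi|\lesssim x^2+\ell$;
\item[(c)] if $\deg Q_0\le1$, then $|\Phi|\lesssim1$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:weights}]
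The density of $N(sa,I-\kappa aa^T)$ with respect to $N(0,I)$ is $\Lambda(s,\ip ag,|a|^2)$, where
\[
\Lambda(s,x,\ell)=(1-\kappa\ell)^{-1/2}\exp\left\{\frac{2sx-\kappa x^2-s^2\ell}{2(1-\kappa\ell)}\right\}.
\]
The ratio of the two characteristic functions is $e^{s\zeta-\kappa\zeta^2/2}$ at $\zeta=\ii\ip\theta a$. Differentiation in $s$ multiplies this ratio by $\zeta$. Write $\psi'=Q_0'+Q_2e^{s\zeta-\kappa\zeta^2/2}$. Since $Q_0'$ is affine, $\Phi=Q_0'(x)+Q_2(\partial_s)\Lambda$ satisfies (\ref{eq:ibp}).

Each partial derivative of $\Lambda$ is bounded on the stated range. This gives (c) and the bounds in (a). The means in (a) follow from (\ref{eq:ibp}) and its derivative at $\theta=0$, because $\psi'(0)=\psi''(0)=0$. Finally, $\Phi(x,0)=\psi'(x)$, and $\partial_\ell\Phi$, $\partial_\ell\partial_x\Phi$, $\psi^{(3)}$ and $\psi^{(4)}$ are bounded for real arguments. Taylor's formula gives (b).
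\end{proof}

Let $V$ be a matrix, and let $a^0,a^1$ have squared norms at most $1/(2\kappa)$. With $a^\tau=\tau a^1+(1-\tau)a^0$, the \emph{link} from $a^0$ to $a^1$ is the random vector
\[
\mathcal L=V(a^1-a^0)\int_0^1\Phi(\ip{a^\tau}g,|a^\tau|^2)\,d\tau .
\]
If $X$ is the sum of $Vg$ and a vector independent of $g$, then (\ref{eq:ibp}) yields
\begin{equation}
E\bigl[\ii\ip u{\mathcal L}e^{\ii\ip uX}\bigr]=\bigl\{\psi(\ii\ip u{Va^1})-\psi(\ii\ip u{Va^0})\bigr\}Ee^{\ii\ip uX}.
\label{eq:link}
\end{equation}

Put $k_0=0$ and $k_{m+1}=\lfloor5k_m/4\rfloor+1$. For group $j$, take $V=V_{\rho_j}/7$. Let $\cD_{j,\psi}(z)$ be the sum over $m$ of the links from $7a_{jk_{m+1}}(z)$ to $7a_{jk_m}(z)$. Only finitely many links are nonzero, and (\ref{eq:link}) telescopes to
\begin{equation}
E\bigl[\ii\ip u{\cD_{j,\psi}(z)}e^{\ii\ip uX}\bigr]=\psi(\ii\ip u{z_{j0}})\,Ee^{\ii\ip uX}.
\label{eq:telescope}
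\end{equation}

\begin{lemma}
\label{lem:velocity}
Let $\psi$ be a symbol with $\psi=O(\zeta^4)$. Each coordinate of $\int\cD_{j,\psi}\,d\pi_j$ has $L^q$ norm $\lesssim q$. If also $\deg Q_0\le1$, the same holds for $\int\cD_{j,\psi}\,dN$, where $N$ is a Poisson measure independent of $g$ with intensity $\lambda\pi_j$, $\lambda\le1$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:velocity}]
Fix $y,m,\tau$. Put $\sigma=2^{k_m/2}$ and $w(z)=z_{jk_m}(y)-z_{jk_{m+1}}(y)$, and write $a(z)$ for $a^\tau$. By Lemma \ref{lem:groups},
\[
|w|\lesssim1,\qquad\int w^2d\pi_j\lesssim\sigma^{5/2},\qquad|a|^2\lesssim\sigma^{-3/2},\qquad\int aa^Td\pi_j\preceq CI .
\]
With $\Phi$ evaluated at $(\ip{a(z)}g,|a(z)|^2)$, let
\[
S_1=\int w\Phi\,d\pi_j,\qquad S_2=\int w\Phi\,d(N-\lambda\pi_j).
\]
The second variable is needed only when $\deg Q_0\le1$. We show that both satisfy
\begin{equation}
\|S\|_q\lesssim q,\qquad\|S\|_q\lesssim q^2\sigma^{-1/4},\qquad\|S\|_q\lesssim q/\log q\quad\text{if }\sigma\le q^{1/5}.
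\label{eq:three}
\end{equation}

The variable $S_1$ is centered. By (\ref{eq:bessel}), $|\nabla S_1|^2\lesssim\int w^2(\partial_x\Phi)^2d\pi_j$. Lemma \ref{lem:weights} and Minkowski's inequality give
\[
|\nabla S_1|\lesssim\sigma^{5/4},\qquad\||\nabla S_1|\|_q\lesssim\sigma^{5/4}\,q\sigma^{-3/2}=q\sigma^{-1/4}.
\]
The Hessian $\int w\,\partial_x^2\Phi\,aa^Td\pi_j$ has operator norm $\lesssim1$. Thus $|\nabla S_1|$ has mean and Lipschitz constant $\lesssim1$, and T1 gives $\||\nabla S_1|\|_q\lesssim\sqrt q$. Inserting these three gradient bounds in T1 proves (\ref{eq:three}) for $S_1$.

For $S_2$, put $v(g)=\int w^2\Phi^2d\pi_j$. As above, $v\lesssim\sigma^{5/2}$ and $\|\sqrt v\|_q\lesssim q\sigma^{-1/4}$. Also
\[
|\sqrt{v(g)}-\sqrt{v(g')}|^2\lesssim\int\ip a{g-g'}^2d\pi_j\lesssim|g-g'|^2,
\]
so $\|\sqrt v\|_q\lesssim\sqrt q$. Apply T2 conditionally on $g$. Since $|w\Phi|\lesssim1$, its first two bounds give the first and third parts of (\ref{eq:three}). Rosenthal's inequality gives the second part, because
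\[
\Bigl(E\int|w\Phi|^qd\pi_j\Bigr)^{1/q}\lesssim\sigma^{5/(2q)}\,q\sigma^{-3/2}\le q\sigma^{-1/4}.
\]

It remains to integrate (\ref{eq:three}) over $\tau$ and sum over $m$. There are $O(\log q)$ indices with $\sigma\le q^{1/5}$, each contributing $O(q/\log q)$. Since $k_{m+1}>5k_m/4$, there are $O(1)$ indices with $q^{1/5}<\sigma<q^4$, each contributing $O(q)$. The terms with $\sigma\ge q^4$ are bounded by a geometric series with sum $O(q)$.
\end{proof}

\subsection*{The compound Poisson sum}

\begin{lemma}
\label{lem:poisson}
Let $N$ be a Poisson measure with intensity $\nu$, and let $S=\int z\,d(N-\nu)$. There is a coupling of $S$ with $G\sim N(0,B)$ such that $\|S(y)-G(y)\|_q\lesssim J+q$ for all $y$ and $q$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:poisson}]
Write $X\approx X'$ if the two laws admit a coupling with this bound. By gluing couplings, the relation can be composed a bounded number of times. Adding a centered Gaussian vector whose coordinates have variance $\lesssim J$ is one such step. Put
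\begin{gather*}
B_j=\int z_{j0}z_{j0}^Td\pi_j,\qquad R_j=\int(z-z_{j0})(z-z_{j0})^Td\pi_j,\\
R^\circ=\int(z-z^\circ)(z-z^\circ)^Td\nu .
\end{gather*}
The diagonal entries of $\sum_jR_j+R^\circ$ are $\lesssim J$, and $B(\pi_j)\preceq2(B_j+R_j)$.

\smallskip\noindent{\bf 1.} \emph{Truncation.} Split $N$ into independent Poisson measures $N_j$ with intensities $\pi_j$, and let $S_j=\int z_{j0}\,d(N_j-\pi_j)$. By (\ref{eq:g2}) and T2, $S\approx\sum_jS_j$. Integrating $z$ and $z_{j0}$ against the same Gaussian white noises shows that $N(0,B)\approx N(0,\sum_jB_j)$.

\smallskip\noindent{\bf 2.} \emph{Two interpolations.} Consider a centered compound Poisson vector with jumps $sz_{j0}$ and intensity $\lambda(s)\pi_j$. Add an independent Gaussian vector that keeps the total covariance constant in $s$. With $\zeta=\ii\ip u{z_{j0}}$, the $s$-derivative of the logarithm of the characteristic function is
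\begin{equation}
\int\partial_s\bigl\{\lambda(e^{s\zeta}-1-s\zeta-s^2\zeta^2/2)\bigr\}d\pi_j
=\int\bigl\{\lambda e^{s\zeta}\psi_1(\zeta)+\psi_2(\zeta)\bigr\}d\pi_j .
\label{eq:generator}
\end{equation}
Here $\chi(\zeta)=(1+\kappa\zeta^2/2)e^{-\kappa\zeta^2/2}=1+O(\zeta^4)$, and
\[
\psi_1=(\lambda'/\lambda+\zeta)(1-\chi),\qquad
\psi_2=(\lambda'+\lambda\zeta)e^{s\zeta}\chi-\partial_s\{\lambda(1+s\zeta+s^2\zeta^2/2)\}.
\]
We use $\lambda=s^{-3}$ on $[1,2]$, and later $\lambda=1/8$ on $[0,2]$. In both cases $\psi_1$ and $\psi_2$ are symbols. The first is $O(\zeta^4)$ and has $\deg Q_0\le1$. The second equals $(\lambda s^3)'\zeta^3/6+O(\zeta^4)$.

Suppose that $X_s$ is this interpolation plus independent terms, one of which is $V_{\rho_j}g/7$. Let $N_{j,s}$ be its Poisson measure. Mecke's formula and (\ref{eq:telescope}) give
\begin{equation}
E\Bigl[\ii\Bigl\langle u,\int\cD_{j,\psi_1}dN_{j,s}\Bigr\rangle e^{\ii\ip u{X_s}}\Bigr]
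=Ee^{\ii\ip u{X_s}}\int\lambda e^{s\zeta}\psi_1(\zeta)\,d\pi_j .
\label{eq:mecke}
\end{equation}

\smallskip\noindent{\bf 3.} \emph{One group.} For $j\ge1$, let $I_j\sim N(0,\Sigma_j)$ be independent of $S_j$, where
\[
\Sigma_j=(B_{j-1}+R_{j-1})/6\succeq B(\pi_{j-1})/12\succeq B(\rho_j)/48 .
\]
In law, $I_j$ contains $V_{\rho_j}g/7$ as an independent summand. Start from $I_j+S_j$ and use the interpolation with $\lambda=s^{-3}$, $1\le s\le2$. Its added Gaussian covariance is $(1-1/s)B_j$. By (\ref{eq:telescope}), (\ref{eq:generator}) and (\ref{eq:mecke}), a velocity is
\[
\int\cD_{j,\psi_1}dN_{j,s}+\int\cD_{j,\psi_2}d\pi_j .
\]
Since $\lambda s^3$ is constant, Lemma \ref{lem:velocity} applies to both terms. By T5 and gluing, there is a coupling in which
\begin{equation}
O_j+S'_j=I_j+S_j+\varepsilon_j,\qquad\|\varepsilon_j(y)\|_q\lesssim q\quad\text{for all }y,q.
\label{eq:stage}
\end{equation}
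Here $O_j\sim N(0,\Sigma_j+B_j/2)$. The vector $S'_j$ is independent of $O_j$, and is centered compound Poisson with jumps $2z_{j0}$ and intensity $\pi_j/8$. In particular, $\|e^{c|\varepsilon_j(y)|}\|_4\le2$ for an absolute $c>0$.

\smallskip\noindent{\bf 4.} \emph{Chaining the groups.} Start with $\Gamma_0=0$, recalling that $B_0=0$ and $S_0=0$. For $j=1,\dots,J-1$, do the following, each time with fresh randomness.
\begin{itemize}
\item Draw $S_j$ and $\eta_j\sim N(0,R_{j-1}/6)$, and put $I_j=\Gamma_{j-1}+\eta_j$.
\item Draw $(O_j,S'_j)$ from its conditional law given $(I_j,S_j)$ in (\ref{eq:stage}).
\item Split $O_j=\Gamma_j+\Gamma'_j$ into independent Gaussian vectors with $\Cov\Gamma_j=B_j/6$, using their conditional law given $O_j$.
\end{itemize}
By induction, $\Gamma_j$ and all $S'_l,\Gamma'_l$ with $l\le j$ are mutually independent. Summing (\ref{eq:stage}) gives
\[
\sum_jS_j+\sum_j\eta_j+\sum_j\varepsilon_j=\sum_jS'_j+\Gamma,
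\]
where $\Gamma$ is Gaussian, is independent of the $S'_j$, and has covariance $\frac12\sum_jB_j+\frac16\sum_{j\ge1}R_{j-1}$.

Fix $y$ and let $H_j=E[\exp\{c\sum_{l\le j}|\varepsilon_l(y)|\}\mid\Gamma_j]$. Step $j$ depends on earlier steps only through $\Gamma_{j-1}$, and $\Cov\Gamma_j\preceq\frac13\Cov O_j$. For $f\ge0$, H\"older's inequality and T3 give
\[
E[H_jf(\Gamma_j)]=E\bigl[H_{j-1}\,e^{c|\varepsilon_j(y)|}\,E\{f(\Gamma_j)\mid O_j\}\bigr]\le2\|H_{j-1}\|_2\|f(\Gamma_j)\|_2 .
\]
Hence $\|H_j\|_2\le2^j$, and therefore $\|\sum_j\varepsilon_j(y)\|_q\lesssim J+q$. After adding further Gaussian noise with coordinate variances $\lesssim J$, we obtain
\begin{equation}
S\approx\sum_jS'_j+N(0,\Sigma),\qquad\Sigma=\frac12\sum_j(B_j+R_j)+R^\circ\succeq B/4+R^\circ,
\label{eq:halfway}
\end{equation}
with independent summands.

\smallskip\noindent{\bf 5.} \emph{Removing the remaining jumps.} Apply the interpolation with $\lambda=1/8$, $0\le s\le2$, to all groups at once. The added Gaussian covariance is $(4-s^2)\sum_jB_j/8$. At $s=2$ this is the right-hand side of (\ref{eq:halfway}). At $s=0$ it is $N(0,\Sigma+\frac12\sum_jB_j)\approx N(0,\sum_jB_j)$. By step 1 and T5, it is enough to find a velocity whose coordinates have $L^q$ norm $\lesssim J+q$.

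Since $\sum_jB(\rho_j)\preceq B$, the vector $N(0,\Sigma)$ contains the mutually independent summands
\[
V_{\rho_j}g_j/7\quad(0\le j<J),\qquad V_\nu g'/7,\qquad V''g'',
\]
where $V''=(B+R^\circ)^{1/2}/7$ and $g_j,g',g''$ are standard Gaussian vectors. The velocity has three parts.

The first part is $\sum_j\int\cD_{j,\psi_1}dN_{j,s}$, with $g_j$ used in group $j$. By (\ref{eq:mecke}), it accounts for the terms in $\psi_1$ in (\ref{eq:generator}). Its summands are independent, and by Lemma \ref{lem:velocity} their coordinates have bounded exponential moments at an absolute parameter. Each coordinate of the sum thus has $L^q$ norm $\lesssim J+q$.

For the second part, use $V_\nu/7$, $g'$ and $\psi_2$. Sum the links from $7a_{m-1}(z)$ to $7a_m(z)$ over $0\le m\le m(z)$, and integrate against $\nu$. By (\ref{eq:link}), this accounts for $\int\psi_2(\ii\ip u{z^\circ})d\nu$. Let $U(g')$ be its coordinate $y$. By Lemma \ref{lem:weights}(a), $EU=0$ and $E\nabla U=0$. At every $g'$, the Hessian of $U$ is an absolute multiple of an average over $\tau$ of matrices as in Lemma \ref{lem:global}(b). Hence
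\[
\|\nabla^2U\|_{\op}\lesssim1,\qquad\|\nabla^2U\|_{\HS}^2\lesssim J .
\]
Applying T1 with $q=2$ to each component of $\nabla U$ gives $E|\nabla U|^2\lesssim J$. Applying it to $|\nabla U|$ and then to $U$ gives $\|U\|_q\lesssim\sqrt q(\sqrt J+\sqrt q)\lesssim J+q$.

For the third part, use $V''$, $g''$ and $\psi_2$. Link the minimum norm preimage of $z^\circ$ under $V''$ to that of $z_{j0}$, integrate against $\pi_j$, and sum over $j$. This accounts for the remaining term
\[
\sum_j\int\{\psi_2(\ii\ip u{z_{j0}})-\psi_2(\ii\ip u{z^\circ})\}\,d\pi_j .
\]
The links are well defined. Indeed $B(\rho_j)\preceq B\preceq B+R^\circ$, so the two preimages have norms at most $7$ and $7|a_{j0}(z)|$. Furthermore $\sum_jB_j\preceq5B$ and $\int z^\circ z^{\circ T}d\nu\preceq2(B+R^\circ)$. So (\ref{eq:bessel}) applies to the preimages and to their convex combinations. Coordinate $y$ of this part is centered, and its squared gradient is
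\[
\lesssim\sum_j\int\{z_{j0}(y)-z^\circ(y)\}^2d\pi_j\lesssim J .
\]
By T1 its $L^q$ norm is $\lesssim\sqrt{qJ}$. This completes the proof.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[\bf Proof of Theorem \ref{th:general}]
Take $K=1$. We may assume that $Z_1$ has finite support. In general, approximate its law weakly by finitely supported laws on the same bounded set and pass to a weak limit of the couplings. The bound is preserved because the exceptional events are open. It also suffices to treat $t\ge1+\log n$, and to obtain an error $\lesssim t$ outside an event of probability $\lesssim e^{-t}$. If $n\le64t$, any coupling does this, so assume $n>64t$.

Extend the sample to an infinite i.i.d.\ sequence and put $\bar Z_i=Z_i-EZ_i$. The range of $(1,\bar Z_i)$ is $2$-approximable up to rank $2n$, since centering and adding a constant coordinate change the matrix by rank at most one. Its second moment matrix is block diagonal, with blocks $1$ and $\Cov Z_1$.

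We use the sequence in consecutive batches. Put $n_0=n$. While $n_i>64t$, let $\lambda_i=n_i-2\sqrt{tn_i}$ and draw $N_i\sim\mathrm{Poisson}(\lambda_i)$. Let $S_i$ be the sum of the next $N_i$ vectors $\bar Z$. Conditionally on the past, Lemma \ref{lem:poisson} gives
\[
(N_i-\lambda_i,S_i)=\sqrt{\lambda_i}\,(\zeta_i,G_i)+\varepsilon_i,\qquad(\zeta_i,G_i)\sim N(0,1)\otimes N(0,\Cov Z_1),
\]
where each coordinate $\varepsilon$ of $\varepsilon_i$ satisfies $E[e^{c|\varepsilon|}\mid\text{past}]\le n_i^C$. Let $\bar\zeta_i$ be $\zeta_i$ clipped to $[-2\sqrt t,2\sqrt t]$, and set
\[
n_{i+1}=n_i-\lambda_i-\sqrt{\lambda_i}\,\bar\zeta_i .
\]
Then $0\le n_{i+1}\le4\sqrt{tn_i}\le n_i/2$. So $\log\{n_i/(16t)\}$ is at least halved at each step. The number $b$ of batches is $\lesssim\log(2t)$, and deterministically
\[
\sum_{i<b}\log n_i\le2\log n+b\log(16t)\lesssim t .
\]
Multiplying the conditional exponential moments shows that any given coordinate of $\sum_i\varepsilon_i$ is $O(t)$ outside probability $e^{-t}$. The probability that some $\zeta_i$ is clipped is $\lesssim e^{-t}$. Outside these events,
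\[
n-\sum_iN_i=n_b+\sum_i(\lambda_i+\sqrt{\lambda_i}\,\zeta_i-N_i)=O(t).
\]
The summands are bounded, so $\sum_{l\le n}\bar Z_l(y)=\sum_i\sqrt{\lambda_i}\,G_i(y)+O(t)$.

The conditional law of $(\zeta_i,G_i)$ does not depend on the past. Continued by independent copies after the last batch, these pairs are therefore i.i.d. The numbers $b$ and $\lambda_i$ are functions of the $\zeta_i$ alone. Hence
\[
G=\Bigl(\sum_i\lambda_i\Bigr)^{-1/2}\sum_i\sqrt{\lambda_i}\,G_i\sim N(0,\Cov Z_1).
\]
Finally, $|n-\sum_i\lambda_i|\le64t+2\sqrt t\sum_i\sqrt{n_i}\lesssim\sqrt{tn}$. Replacing $(\sum_i\lambda_i)^{1/2}$ by $\sqrt n$ thus costs $O(\sqrt t\,|G(y)|)$, which is $O(t)$ outside probability $e^{-t}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:bv}]
Take $K=1$. Constants may now depend on $k$.

\smallskip\noindent{\bf 1.} \emph{Uniform marginals.} Let $m$ be a nonzero measure of mass at most one, and let $H_1,\dots,H_k$ be the marginal d.f.s of its normalization. For a signed measure $\mu$, let $\tilde\mu$ be the image of $\mu\otimes U(0,1)$ under
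\[
(y,v)\longmapsto\bigl((1-v)H_l(y_l-)+vH_l(y_l)\bigr)_{l\le k}.
\]
The marginals of $\tilde m$ are bounded by Lebesgue measure on $[0,1]$. The set of $y$ such that $H_l(y_l)=H_l(s)$ for some $l$ and some $s<y_l$ is $m$-null. If $|\mu|$ does not charge this set, then $\mu((-\infty,y])=\tilde\mu(\prod_l[0,H_l(y_l)])$ for every $y$.

\smallskip\noindent{\bf 2.} \emph{Approximability.} Let $m$ have atomless marginals and mass $|m|\le2^L\epsilon$. We claim that there is a family of at most $(L+1)^{k-1}|m|/\epsilon$ sets with the following property. Every lower orthant contains a disjoint union of members of the family which misses at most $k(L+1)^{k-1}\epsilon$ of its mass.

For $k=1$, take consecutive intervals of mass $\epsilon$. For $k>1$, cut the first coordinate into $\lfloor|m|/\epsilon\rfloor$ consecutive slabs of mass $\epsilon$. For each $0\le l\le L$, group them into aligned blocks of $2^l$ slabs. Up to mass $\epsilon$, a lower half-space in the first coordinate is a disjoint union of at most $L+1$ blocks. Apply the claim for $k-1$ inside each block. Blocks of equal size are disjoint, so both bounds follow.

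Now take finitely many measures $\mu_z$ with $|\mu_z|(\R^k)\le1$, a probability $\omega$, and $d\le2n$. At the cost of a factor two, assume $\omega>0$. By step 1, we may assume that $m=\sum_z\omega(z)|\mu_z|$ has atomless marginals. Use the claim with $L=\lceil\log_2(2n)\rceil$ and $\epsilon=2(L+1)^{k-1}/d$.

Let $\mathcal E(z,y)$ be the $\mu_z$-measure of the part of $(-\infty,y]$ that is missed. The approximating matrix has rank at most $d/2$. Also $|\mathcal E|\le1$ and
\[
\sum_z\omega(z)\mathcal E(z,y)^2\le\sum_z\omega(z)|\mathcal E(z,y)|\le2k(L+1)^{2k-2}/d .
\]
On any finite $\cY$, these d.f.s therefore form a set that is $C_k(\log n)^{k-1}$-approximable up to rank $2n$.

\smallskip\noindent{\bf 3.} \emph{From a grid to all $y$.} Apply step 1 with $m=E|\mu_1|$; the case $m=0$ is trivial. We may then work on $[0,1]^k$, with the marginals of $E|\mu_1|$ bounded by Lebesgue measure. Since $E\{G(y)-G(y')\}^2\le\sum_l|y_l-y'_l|$, the process $G$ has a continuous version.

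Apply Theorem \ref{th:general} on $\cY=\{0,1/n,\dots,1\}^k$, with $t$ replaced by $t+\log(3\,\#\cY)$. A union bound gives the asserted inequality on the grid outside probability $e^{-t}/3$. Extend the Gaussian vector to $G$ by its conditional law.

For a coordinate slab $A$ of width $1/n$ we have $E\exp\{\sum_i|\mu_i|(A)\}\le e^{e-1}$. A union bound over the $kn$ slabs shows that $\sum_i(Z_i-EZ_i)$ oscillates by $O(\log n+t)$ on every grid cell, outside probability $e^{-t}/3$. By Dudley's entropy bound, the oscillation of $\sqrt n\,G$ on a cell has bounded mean. Gaussian concentration and a union bound make all these oscillations $O(\sqrt{\log n+t})$, outside probability $e^{-t}/3$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr:linear}]
Each $Z_{j,i}$ is the d.f.\ of a signed measure with total mass zero and total variation at most $2/\delta+2$. Carry the measures for $j=1$ and $j=0$ to $(0,1)$ and $(1,2)$ by increasing bijections, and add them. Because the masses are zero, the d.f.\ of the sum reproduces $Z_{1,i}$ on the first interval and $Z_{0,i}$ on the second. Apply Theorem \ref{th:bv} with $k=1$.
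\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr:logit}]
Constants may depend on the model. Put $u=t+\log n$. After enlarging $C$, it suffices to obtain an exceptional probability $O(e^{-u})$. If $u>cn$ for a fixed $c>0$, any coupling works, since $\|W_n\|\le2\sqrt n$ and $\|W^H\|$ has Gaussian tails. So let $u\le cn$ with $c$ small. All bounds below hold outside probability $O(e^{-u})$.

By Hoeffding's inequality, the average score $s_n=n^{-1}\sum_iH(X_i)\{T_i-p_1(X_i)\}$ is $O(\sqrt{u/n})$, and the average information at $\beta_0$ is $\mathcal I+O(\sqrt{u/n})$. The average log-likelihood is concave and has bounded third derivatives. Its maximizer therefore exists, is unique, and satisfies $\widehat\beta-\beta_0=\mathcal I^{-1}s_n+O(u/n)$.

Let
\[
A_j(\beta,y)=\frac1n\sum_i\frac{I_{(T_i=j)}}{p_j(X_i;\beta)}\{I_{(Y_i\le y)}-F_j(y)\}.
\]
Its second derivatives in $\beta$ are bounded near $\beta_0$, uniformly in $y$. At $\beta_0$, its mean is zero and its gradient has mean $D_j(y)$. Both are averages over bounded VC-type classes. By the maximal inequality for such classes and the bounded differences inequality, both are uniformly within $O(\sqrt{u/n})$ of their means. Hence, uniformly in $y$,
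\[
A_j(\widehat\beta,y)=\frac1n\sum_iZ^H_{j,i}(y)+O(u/n)=O(\sqrt{u/n}).
\]
The denominator in (\ref{eq:hajek}), divided by $n$, is $1+O(\sqrt{u/n})$. So $W_{j,n}=n^{-1/2}\sum_iZ^H_{j,i}+O(u/\sqrt n)$ uniformly. The functions (\ref{eq:iflogit}) are d.f.s of signed measures with mass zero and bounded total variation. Conclude as for Proposition \ref{pr:linear}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr:lower}]
Put $\epsilon=(\log n)/(2n)$. Choose $\lfloor1/\epsilon\rfloor-2$ disjoint bounded intervals of $F_j$-mass $\epsilon$, and let $\Delta_l$ be the increments of $G_n$ over them. Formulas (\ref{eq:eif}) and (\ref{eq:iflogit}) give $\Var\Delta_l=O(\epsilon)$.

Let $h$ be the difference of the indicators of intervals $l\ne l'$. For $W_j$,
\[
\Var(\Delta_l-\Delta_{l'})=E\left[\frac{\Var\{h(Y_{(j)})\mid X\}}{p_j(X)}\right]+\Var E\{h(Y_{(j)})\mid X\}\ge\Var h(Y_{(j)})=2\epsilon .
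\]
The same lower bound holds for $W^H_j$. Indeed, (\ref{eq:iflogit}) differs from (\ref{eq:eif}) by a function of $(X,y)$ times $T-p_1(X)$, and this term is uncorrelated with (\ref{eq:eif}).

The Sudakov--Fernique inequality and Gaussian concentration now give
\[
\max_l(-\Delta_l)\ge(1-o_p(1))\sqrt{2\epsilon\log n}=(1-o_p(1))\frac{\log n}{\sqrt n}.
\]
On the other hand, $F^*_n$ is nondecreasing. So $\sqrt n(F^*_n-F_j)$ decreases by at most $\sqrt n\,\epsilon=(\log n)/(2\sqrt n)$ over each interval. At an endpoint of some interval, the two processes therefore differ by at least $(1/4-o_p(1))n^{-1/2}\log n$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr:bands}]
Both functionals are convex and $1$-Lipschitz, and they vanish at zero. By the proof of Theorem \ref{th:bv}, $W^H$ is a centered Gaussian element of a separable Banach space. So $c\mapsto\Pr(\mathcal T(W^H)\le c)$ is positive on $(0,\infty)$. It is log-concave there (\cite{Borell}), and hence locally Lipschitz. Apply Proposition \ref{pr:logit} with $t=\log n$.
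\end{proof}

\end{document}
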